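# The Nisan–Ronen Bound with Few Jobs: An $m-O(m^2/n)$ Lower Bound for Deterministic Truthful Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

For makespan minimization on $m$ unrelated machines, Christodoulou, Koutsoupias, and Kovács proved the Nisan–Ronen lower bound of $m$ for deterministic truthful mechanisms. Wang, Xu, and Zhang, and concurrently Anastasiadis et al., proved a lower bound of $(m+1)/2$ for randomized mechanisms. All these proofs let the number of jobs grow without bound.

We show that few jobs suffice for the deterministic bound. Every deterministic truthful mechanism for $m$ machines and $n$ jobs, with unrestricted nonnegative processing times, has approximation ratio at least $m-12m^2/n$. If $n\ge 8m^2$, its ratio is at least $m$. Thus $O(m/\varepsilon)$ jobs force ratio $(1-\varepsilon)m$, which is the optimal order for fixed $\varepsilon<1$, and VCG is exactly optimal with quadratically many jobs.

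The randomized lower bounds neutralize zero-cost *padding jobs* by averaging over arbitrarily many of them. Our main structural observation is that a deterministic mechanism with a finite ratio already has the invariance we need, once ties are broken consistently. The resulting proof of the Nisan–Ronen conjecture is elementary and self-contained, and uses no characterization of two-machine mechanisms.

## 1 Introduction

In the scheduling problem of Nisan and Ronen [NR99], each of $m$ machines privately knows how long it takes to process each of $n$ jobs. A mechanism collects bids, assigns the jobs, and pays the machines so that honest bidding is a dominant strategy. The goal is a small makespan. The VCG mechanism sends each job to a fastest machine and has approximation ratio $\min\{m,n\}$. Nisan and Ronen conjectured that, for an unrestricted number of jobs, no deterministic truthful mechanism beats $m$.

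Christodoulou, Koutsoupias, and Kovács [CKK23] proved the conjecture. Their instances are cliques with very many parallel jobs between each pair of machines. The number of jobs diverges as the bound approaches $m$. At accuracy $\varepsilon$, one pigeonhole step alone ranges over $(m/\varepsilon)^{4/\varepsilon}$ classes [CKK23, Lemma 20].

For mechanisms that are truthful in expectation, Wang, Xu, and Zhang [WXZ26] and Anastasiadis et al. [ACK+26] recently proved a lower bound of $(m+1)/2$. Li [Li26] showed that it is optimal for $m\ge3$. These proofs first replace the mechanism by one that is insensitive to *padding jobs*, which cost zero on some machine. They then show that the replacement allows only limited interaction between jobs.

The replacement has two costs. It is a limit over arbitrarily large instances, so it says nothing about a given $n$. It is also fractional, so it cannot certify a ratio above $(m+1)/2$. We show that for deterministic mechanisms both costs can be avoided.

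> **Our Result.** *Every deterministic truthful mechanism for makespan minimization with $m$ unrelated machines and $n$ jobs has approximation ratio at least $m-12m^2/n$. For $n\ge 8m^2$, the optimal ratio is exactly $m$.*

In particular, $n\ge 12m/\varepsilon$ jobs force ratio $(1-\varepsilon)m$, while VCG shows that $(1-\varepsilon)m$ jobs are necessary. To our knowledge, earlier work gives neither the ratio $(1-\varepsilon)m$ with linearly many jobs nor, for $m\ge3$, the ratio $m$ at any finite number of jobs.

The mechanism must be truthful on the full domain of processing times. Unlike the bound in [CKK23], ours is not claimed for mechanisms defined only on graph instances.

### 1.1 Technical Overview

Our hard instances are stars. One machine is the center, and each job can go only to the center or to at most one leaf. Following [CKK23], we look for a *box*: a set of jobs that the center keeps when it raises all their bids almost to their individual thresholds. A box whose thresholds sum to $m-1$, and which costs each leaf at most $1$, gives ratio $m$.

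#### 1.1.1 Using Truthfulness to Separate Parallel Jobs

Suppose one machine bids far less on a job than everyone else. If all other jobs are padding jobs, the approximation guarantee forces that machine to win the job. We show that the conclusion survives when other jobs are expensive, provided that each of them is feasible for only one machine.

The proof removes the expensive jobs one at a time. We let the low bidder compete for one of them. Whoever wins it can then bid zero without changing its own bundle, which turns it into a padding job.

It follows that two jobs with the same leaf never interact, whatever the center bids elsewhere. On graph instances, [CKK23, Proposition 14] proves such independence when all remaining jobs are padding jobs. The limit mechanism of [ACK+26, Lemmas 1 and 2] has analogous properties. We obtain them without adding any jobs.

#### 1.1.2 Finding a Box

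Each leaf receives two jobs whose costs are uniformly distributed and sum to about $1$. Exchanging the roles of the center and a leaf shows that thresholds average at least $1/2$. This is a discrete form of the use of Young's inequality in [CKK23]. Pairing the costs lets the accuracy improve while $n$ stays fixed.

A minimal obstruction to being a box is a set of jobs that the center wins or loses together. Independence of parallel jobs implies that obstructions on the same set of leaves are disjoint. With random job labels, the expected number of obstructions is therefore $O(m^2/n)$, and we delete one job from each. With $8m^2$ jobs, a greedy choice avoids all deletions.

### 1.2 Other Related Work

**Deterministic lower bounds.** Constant lower bounds were obtained in [NR99, CKV07, KV07, GHP20, DS20], and the first growing bound was $1+\sqrt{m-1}$ [CKK21a]. Dobzinski and Shaulker [DS20] also study small instances, and show that two machines and two jobs force ratio $2$.

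**Restricted mechanisms and domains.** The bound $m$ was known for anonymous mechanisms [ADL09] and for strongly monotone mechanisms [MS07]. The latter condition constrains the whole allocation. The strict monotonicity used below constrains only the deviating machine's bundle, and holds without loss of generality. Dobzinski and Sundararajan [DS08] established task independence for two machines. On a publicly known simple star, interaction between jobs allows ratio $2$ [CKK21b].

## 2 Preliminaries

**Instances and mechanisms.** Fix $m\ge2$ and $n\ge1$. Machine $i$ reports a row of bids $(p_{ij})_{j\in[n]}\in\mathbb R_{\ge0}^n$. A deterministic mechanism assigns each job to one machine and makes payments. A machine *wins* the jobs in its *bundle* and *loses* the others. For a row $r$, write $r(S)=\sum_{j\in S}r_j$. We write $e_j$ for the $j$th unit row.

The mechanism is *truthful* if reporting the true row always maximizes payment minus true processing cost. It is *$\Gamma$-approximate* if its makespan is at most $\Gamma\operatorname{OPT}(p)$ whenever the optimal integral makespan $\operatorname{OPT}(p)$ is positive.

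**Removing ties.** From now on, an *instance* is a matrix with entries in $\mathbb Q_{\ge0}\cup\{\infty\}$ and a finite entry in every column. Appendix A proves the following reduction. It is in the spirit of the passage from weak to strong monotonicity in [LMN03].

**Lemma 2.1.** *If a truthful $\Gamma$-approximate deterministic mechanism exists, with $\Gamma<\infty$, then there is an allocation rule on instances with the following properties.*

- **(R1)** *Its makespan is at most $\Gamma\operatorname{OPT}(p)$, also when $\operatorname{OPT}(p)=0$. In particular, no machine wins a job at an infinite bid.*
- **(R2)** *Suppose a machine receives bundles $X\ne X'$ at rows $r,r'$, with the other rows fixed. Then*
$$r(X)+r'(X')<r(X')+r'(X).$$

We fix such a rule throughout. The first of the following consequences is a tie-free version of a standard lemma of [NR99].

**Lemma 2.2.** *Fix all rows but one.*

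- **(Stability)** *If the remaining machine lowers bids on jobs it wins and raises bids on jobs it loses, possibly to $\infty$, its bundle is unchanged.*
- **(Compensation)** *Suppose it wins $j$ at $r$. If $r'$ has the same infinite entries as $r$, and $r'_j\le r_j-\sum_{l\ne j}|r'_l-r_l|$ with the sum over finite entries, then it wins $j$ at $r'$.*

*Proof.* Let $X,X'$ be the old and new bundles. In the first statement, $r'\le r$ on $X\setminus X'$ and $r\le r'$ on $X'\setminus X$. The inequality in (R2) therefore fails, so $X=X'$.

In the second statement, suppose $j\notin X'$. Then
$$r(X)+r'(X')-r(X')-r'(X)\ge r_j-r'_j-\sum_{l\ne j}|r'_l-r_l|\ge0,$$
contradicting (R2). ∎

Stability concerns only the machine that changes its row. Jobs may move among the other machines.

## 3 Proof Framework

We first define thresholds and boxes. We then state three lemmas and derive the main theorem.

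### 3.1 Thresholds and Boxes

A *star profile* consists of a *center* $c$ and rows for all other machines, called *leaves*. All entries of these rows are positive, and each job has a finite entry in at most one of them. That leaf *owns* the job. A job with no such leaf is *unowned*.

Any row $r\in\mathbb Q_{\ge0}^n$ for the center completes the profile to an instance. By (R1), the center wins every job at $r=0$.

For an owned job $j$, let $T_j(r)$ be the supremum of the bids on $j$ at which the center wins $j$, when its other bids are as in $r$. Set $T_j(r)=0$ if there are no such bids. By stability, the center wins $j$ below this threshold and loses it above. By (R1), $T_j(r)$ is finite and
$$\psi_j:=T_j(0)>0.$$

**Definition 3.1 (Box).** A set $S$ of owned jobs is a *box* if the center wins every job at each row $r$ that is zero outside $S$ and satisfies $r_j<\psi_j$ for all $j\in S$.

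The empty set is a box. By stability, so is every single owned job.

### 3.2 The High-Level Proof Framework

The first two lemmas take the place of the padding-invariant replacement in [WXZ26].

**Lemma 3.2 (Independence of parallel jobs).** *In a star profile, let leaf $k$ own $j$, and let $l\ne j$ be unowned or owned by $k$. Then $T_j(r)$ is unchanged when $r_l$ is replaced by any finite bid and $p_{kl}$ by any positive bid, possibly $\infty$.*

**Lemma 3.3 (Exchanging the center).** *Let $c\ne k$. Fix rows with positive entries for all other machines, and a job $j$ on which they all bid $\infty$. There are functions $f_j,g_j:\mathbb Q_{>0}\to\mathbb R_{\ge0}$ with the following properties.*

1. *In every star profile extending these rows in which $c$ is the center and $k$ bids $b$ on $j$, we have $\psi_j=f_j(b)$.*
2. *In every star profile extending these rows in which $k$ is the center and $c$ bids $a$ on $j$, we have $\psi_j=g_j(a)$.*
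3. *For all $a,b\in\mathbb Q_{>0}$, we have $f_j(b)\ge a$ or $g_j(a)\ge b$.*

From these we obtain the hard instances.

**Lemma 3.4 (A box with large thresholds).** *Let $n>8m$, and let $L\ge1$ be an integer. There are a star profile with an unowned job and a box $S$ such that each leaf's bids on the jobs it owns in $S$ sum to at most $1+1/L$, and*
$$\psi(S)\ge m-1-\frac{4m^2}{n-8m}.$$
*If $n\ge8m^2$, we can ensure $\psi(S)\ge m-1$.*

Section 4 derives Lemma 3.4 from Lemmas 3.2 and 3.3, and Section 5 proves those two lemmas.

**Theorem 3.5 (Main result).** *Every truthful $\Gamma$-approximate deterministic mechanism on $\mathbb R_{\ge0}^{m\times n}$ satisfies*
$$\Gamma\ge m-\frac{12m^2}{n}.$$
*If $n\ge8m^2$, then $\Gamma\ge m$.*

*Proof.* The first bound is trivial for $n\le12m$, and $8m^2>12m$. So assume $n>12m$, and take the profile and box from Lemma 3.4.

Let the center bid just below $\psi_j$ on each $j\in S$ and zero elsewhere. It wins every job. Now raise its bid on one unowned job to $1$. It must still win this job, so by stability it still wins every job. Its load is arbitrarily close to $1+\psi(S)$.

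Assigning the jobs of $S$ to their owners and all other jobs to the center gives makespan at most $1+1/L$. Hence
$$\Gamma(1+1/L)\ge1+\psi(S).$$
Let $L\to\infty$ with $n$ fixed. This gives the second claim, and the first follows from $n-8m\ge n/3$. ∎

## 4 Lower Bound under Independence of Parallel Jobs

Let $N$ be odd, with $n\ge2mN$. Choose uniformly at random disjoint sets of jobs
$$J_{k,s}\qquad(k\in[m],\ s\in\{1,2\}),$$
each of size $N$. We call them *classes*. Independently for each $k$, and independently of the classes, draw $q_{k,1}$ uniformly from $G=\{1/L,2/L,\ldots,1\}$. Put
$$q_{k,2}=1+1/L-q_{k,1}.$$
Then $q_{k,2}$ is also uniform on $G$.

Let $y_k$ be the row equal to $q_{k,s}$ on $J_{k,s}$ for $s=1,2$, and to $\infty$ elsewhere. For every $c$, the rows $(y_k)_{k\ne c}$ form a star profile with center $c$. The jobs of $J_{c,1}$ are unowned in it. Any set with at most one job from each class meets the cost requirement of Lemma 3.4.

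### 4.1 Median Thresholds

For $k\ne c$, let $\mu^c_{k,s}$ be the median of $\min\{\psi_j,1\}$ over $j\in J_{k,s}$, in the profile with center $c$.

**Lemma 4.1.** *If $c$ is uniform on $[m]$ and independent of the construction, then*
$$\mathbb E\Big[\sum_{k\ne c}\sum_{s=1}^2\mu^c_{k,s}\Big]\ge m-1.$$

*Proof.* It suffices to show that $\mathbb E[\mu^c_{k,s}+\mu^k_{c,s}]\ge1$ for fixed $c\ne k$ and $s$. Condition on the classes and costs of all other machines. Lemma 3.3 gives functions $f_j,g_j$ for each remaining job.

For a set $J$ of $N$ remaining jobs, let $f_J$ and $g_J$ be the pointwise medians of these functions over $j\in J$. For every $(a,b)$, one of the two alternatives in Lemma 3.3 holds for a majority of $J$. Thus $f_J(b)\ge a$ or $g_J(a)\ge b$. For independent uniform $a,b\in G$, it follows that
$$
1\le\Pr[a\le f_J(b)]+\Pr[b\le g_J(a)]
\le\mathbb E\min\{f_J(b),1\}+\mathbb E\min\{g_J(a),1\}.
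$$
Both $J_{k,s}$ and $J_{c,s}$ are uniform $N$-subsets of the remaining jobs, independent of the costs. Averaging over $J$ proves the claim. ∎

### 4.2 Quadratically Many Jobs: Growing a Box

**Lemma 4.2.** *Let $S$ be a box in a star profile, and let $k$ be a leaf. Among the jobs $j\notin S$ owned by $k$, at most $|S|$ are such that $S\cup\{j\}$ is not a box.*

*Proof.* Call such a job *bad*. For each bad $j$, the center loses some job at a row $r+u_je_j$. Here $r$ is zero outside $S$ and below the thresholds on $S$, and $u_j<\psi_j$. The rows at which the center wins every job are downward closed. By taking a coordinatewise maximum, we may therefore use the same $r$ for all bad jobs.

The center wins every job at $r$. By stability, it must lose $j$ at $r+u_je_j$. It must also lose some job $i(j)\in S$ there. Otherwise it could lower its bids on $S$ to zero and still lose $j$, contradicting $u_j<\psi_j$.

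We show that $j\mapsto i(j)$ is injective. Suppose $i(j)=i(j')=i$ with $j\ne j'$. Choose a rational $\delta>0$ with $r_i+\delta<\psi_i$.

If the center wins $j$ at $r+\delta e_i+ue_j$, its bundle is the same as at $u=0$, so it also wins $i$. If it loses $j$ at $r+u'e_j$, its bundle is the same as at $u'=u_j$, so it also loses $i$. For any such $u,u'$, (R2) gives $u+\delta<u'$. Hence
$$T_j(r+\delta e_i)\le T_j(r)-\delta.\tag{1}$$

Now put $\hat r=r+u_{j'}e_{j'}$, a row at which the center loses $i$. If it wins $j$ at $\hat r+ue_j$, its bundle is the same as at $\hat r$. It can then raise its bid on $i$ and keep $j$. Hence
$$T_j(\hat r+\delta e_i)\ge T_j(\hat r).$$
By Lemma 3.2, the bid on $j'$ does not affect $T_j$. This contradicts (1). ∎

*Proof of Lemma 3.4 for $n\ge8m^2$.* Take $N=4m-5$. By Lemma 4.1, fix an outcome and a center for which the $2m-2$ medians sum to at least $m-1$.

Start with $S=\varnothing$ and process the classes of the leaves in turn. Each class has at least $(N+1)/2=2m-2$ jobs whose threshold is at least its median. When a class is processed, $|S|\le2m-3$. By Lemma 4.2, one of these jobs can be added so that $S$ remains a box. At the end, $\psi(S)\ge m-1$. ∎

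### 4.3 Linearly Many Jobs: Counting Obstructions

**Definition 4.3 (Block).** Fix a star profile and a set $S$ of at least two owned jobs. Fix the center's bids outside $S$, which are zero unless stated otherwise. Let $\rho\in\mathbb R_{>0}^S$ and $0<\epsilon\le\min_j\rho_j$. We call $S$ a *block at $\rho$ with radius $\epsilon$* if, for all rational bids $r$ on $S$ with $\|r-\rho\|_1<\epsilon$, the center

- wins all of $S$ when $r(S)<\rho(S)$, and
- wins none of $S$ when $r(S)>\rho(S)$.

The jobs of a block have distinct owners. Indeed, raising the bid on any one of them across the hyperplane $r(S)=\rho(S)$ lowers the threshold of each of the others. Lemma 3.2 excludes this for jobs with the same owner.

**Lemma 4.4.** *A set of owned jobs that contains no block is a box.*

*Proof.* Let $S$ be a minimal set that is not a box, so $|S|\ge2$. We show that $S$ is a block. Consider rational bids in $Q=\prod_{j\in S}(0,\psi_j)$, with zero bids outside $S$.

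If the center wins some $j\in S$, it can lower that bid to zero without changing its bundle. By minimality, it wins every job. Thus throughout $Q$ it wins all or none of $S$.

Both outcomes occur. A row witnessing that $S$ is not a box lies in $Q$, by minimality. On the other hand, for $j\in S$ and $0<u<\psi_j$, the center wins $j$ at $ue_j$. By compensation, it wins $j$ at every $r\in Q$ with $r(S)\le u$.

If it wins all of $S$ at $r$ and none at $r'$, then (R2) gives $r(S)<r'(S)$. The two outcomes are therefore separated by a hyperplane $r(S)=v$ with $0<v<\psi(S)$. Choose $\rho\in Q$ on this hyperplane and a sufficiently small radius. ∎

**Lemma 4.5 (Blocks persist).** *Let $S$ be a block at $\rho$ with radius $\epsilon$, for arbitrary finite center bids outside $S$. Let leaf $k$ own a job of $S$, and let $l\notin S$ be unowned or owned by $k$. After any change to column $l$ allowed in Lemma 3.2, $S$ is a block at $\rho$ with radius $\epsilon/2$.*

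*Proof.* Let $j\in S$ be owned by $k$. Within radius $\epsilon$, the bid $r_j$ is strictly below $T_j(r)$ when $r(S)<\rho(S)$, and strictly above it when $r(S)>\rho(S)$. By Lemma 3.2, this remains true after the change.

Take $r$ within radius $\epsilon/2$ with $r(S)<\rho(S)$. The center wins $j$. If it lost some $i\in S$, we could raise $r_i$ by less than $\epsilon/2$ and cross the hyperplane. By stability it would still win $j$, a contradiction.

Similarly, if $r(S)>\rho(S)$, the center loses $j$. If it won some $i\in S$, lowering $r_i$ across the hyperplane would give a contradiction. ∎

**Lemma 4.6 (Blocks are disjoint).** *In a star profile, distinct blocks with the same set of owners are disjoint.*

*Proof.* Let $S\ne S'$ be such blocks, at $\rho$ and $\rho'$. Suppose $I=S\cap S'\ne\varnothing$, and assume $\rho(I)\ge\rho'(I)$. Since $|S|=|S'|$, both $S\setminus I$ and $S'\setminus I$ are nonempty.

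Apply Lemma 4.5 once per column. It shows that $S$ remains a block under arbitrary finite center bids on $S'\setminus I$, with a positive radius that does not depend on those bids. The same holds with $S$ and $S'$ exchanged.

Within these radii, choose rational bids $r$ on $S$ and $r'$ on $S'$ such that
$$
r(S)<\rho(S),\quad r(I)>\rho(I),\qquad
r'(S')>\rho'(S'),\quad r'(I)<\rho'(I).
$$
Extend $r$ by copying $r'$ on $S'\setminus I$, and extend $r'$ by copying $r$ on $S\setminus I$. Set all other bids to zero.

The two rows differ only on $I$. The center wins all of $I$ at $r$ and none of $I$ at $r'$. By (R2), $r(I)<r'(I)$, contradicting our choice. ∎

*Proof of Lemma 3.4 for $n>8m$.* Take $N=1$. Fix the center $c$, a set $A$ of $d\ge2$ leaves, and an index $s(k)\in\{1,2\}$ for each $k\in A$. We bound the probability that the $d$ jobs in the classes $J_{k,s(k)}$ form a block.

Condition on all costs and on the classes of the leaves outside $A$. Let $P$ be the set of remaining jobs, so $|P|=n-2(m-1-d)$. Our $d$ jobs form a uniformly random tuple of distinct elements of $P$.

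Whether the tuple is a block does not depend on which other jobs of $P$ are owned by leaves in $A$. Indeed, Lemma 4.5 lets us detach any such job from a leaf in $A$, or attach an unowned job to one, and both steps are reversible.

Put $h=\lfloor|P|/d\rfloor\ge(n-2m)/d$. We can generate the tuple by choosing uniformly random disjoint sets $P_k\subseteq P$ of size $h$, for $k\in A$, and then a uniform job from each.

Fix these sets. Consider the profile in which each $k\in A$ bids $q_{k,s(k)}$ on all of $P_k$ and $\infty$ elsewhere. By Lemma 4.6, at most $h$ of the $h^d$ tuples are blocks in this profile. The probability in question is therefore at most
$$h^{1-d}\le\Big(\frac{d}{n-2m}\Big)^{d-1}.$$

Let $B$ be the number of blocks in the random profile, and put $x=2m/(n-2m)<1/3$. We have $d^{d-1}/d!\le3^{d-2}$ for $d\ge2$: equality holds at $d=2$, and successive terms on the left have ratio $(1+1/d)^{d-1}<3$. Hence
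$$
\mathbb E B
\le\sum_{d\ge2}\binom{m-1}{d}2^d\Big(\frac{d}{n-2m}\Big)^{d-1}
\le2m\sum_{d\ge2}3^{d-2}x^{d-1}
=\frac{4m^2}{n-8m}.
$$

Start with all $2m-2$ owned jobs and delete one job from each block. This changes only the chosen set, and leaves the profile as it is. By Lemma 4.4, the remaining set $S$ is a box, and
$$\psi(S)\ge\sum_{k\ne c}\sum_{s=1}^2\mu^c_{k,s}-B.$$
By Lemma 4.1, some outcome and center give $\psi(S)\ge m-1-4m^2/(n-8m)$. ∎

## 5 Eliminating Interactions between Parallel Jobs

This section proves Lemmas 3.2 and 3.3. A job is a *padding job* if its column contains a zero. It is a *loop* if its column has exactly one finite entry and that entry is positive.

### 5.1 A Sufficiently Low Bid Wins

Fix a rational $\eta_0\in(0,1)$ with $\Gamma\eta_0<1$, and put $\eta_h=\eta_{h-1}^2/3$ for $h\ge1$.

**Lemma 5.1.** *Suppose every job other than $l$ is a padding job or a loop, and at most $h$ of them are loops. Let $Y>0$ be rational. If machine $z$ bids at most $\eta_hY$ on $l$ and every other machine bids at least $Y$, then $z$ wins $l$.*

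*Proof.* We use induction on $h$. For $h=0$, the optimum is at most $\eta_0Y$. By (R1) the makespan is less than $Y$, so $z$ wins $l$.

For the inductive step, put
$$\eta=\eta_{h-1},\qquad\tau=\eta Y,\qquad\delta=\eta\tau/3=\eta_hY,\qquad\sigma=\eta\delta.$$
By stability, we may assume that $z$ bids exactly $\delta$ on $l$. We may also assume that there is a loop $j\ne l$. Let machine $s$ have the finite bid $b>0$ on $j$.

If $s=z$, then $z$ wins $j$. Lowering its bid on $j$ to zero preserves its bundle, and the induction hypothesis applies. So assume $s\ne z$, and let $\beta\ge Y$ be the bid of $s$ on $l$, possibly $\infty$.

Write $[a,u\mid w]$ for the instance with the following bids and all other entries unchanged:
$$
\begin{array}{c|cc}
&j&l\\\hline
z&a&u\\
s&b&w
\end{array}
$$
In all these instances, $j$ goes to $z$ or $s$. Suppose for a contradiction that $z$ loses $l$ in the original instance $[\infty,\delta\mid\beta]$.

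Say that one of $z,s$ *undercuts* if the other's bid $t$ on $l$ is positive and its own bid on $l$ is at most $\eta\min\{t,Y\}$. We use the following fact.

> $(\ast)$ If one of $z,s$ undercuts, then the winner of $j$ wins $l$ if and only if it is the machine that undercuts.

To see this, lower the winner's bid on $j$ to zero. Its bundle is unchanged, and $j$ is now a padding job. The induction hypothesis assigns $l$ to the machine that undercuts.

**Choosing a critical bid.** In $[0,3\delta\mid\beta]$, machine $z$ wins $l$ by the induction hypothesis. Its bundle is therefore the same as in $[0,0\mid\beta]$. There $l$ is a padding job. Applying the hypothesis to job $j$, with $b$ in place of $Y$, shows that $z$ wins $j$.

For large $a$, (R1) forces $z$ to lose $j$ in $[a,3\delta\mid\beta]$. We can thus fix a multiple $a\ge\delta$ of $\delta$ such that
$$
z\text{ wins }j\text{ in }[a-\delta,3\delta\mid\beta]
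\quad\text{and loses }j\text{ in }[a,3\delta\mid\beta].\tag{2}
$$
We now show that $z$ wins $j$ in each of the following instances.

1. **$[a+\delta,0\mid\beta]$.** By (2) and $(\ast)$, $z$ wins $l$ in $[a-\delta,3\delta\mid\beta]$. By compensation, it wins $l$ in $[a+\delta,\delta\mid\beta]$. It must also win $j$ there, since otherwise stability would give it $l$ in $[\infty,\delta\mid\beta]$. Now lower its bid on $l$ to zero.

2. **$[a+\delta,0\mid w]$ for $w\in\{\sigma,\tau\}$.** Otherwise $s$ wins $j$ and, by $(\ast)$, loses $l$. Raising $w$ to $\beta$ preserves the bundle of $s$, contradicting step 1.

3. **$[a,Y\mid\sigma]$.** By step 2 and compensation, $z$ wins $j$ in $[a,\delta\mid\sigma]$. Here $s$ undercuts, so $z$ loses $l$ by $(\ast)$. Raising its bid on $l$ to $Y$ preserves its bundle.

4. **$[a,Y\mid\tau]$.** Otherwise $s$ wins $j$. It undercuts, so it also wins $l$. Lowering $\tau$ to $\sigma$ preserves its bundle, contradicting step 3.

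5. **$[a,3\delta\mid\tau]$.** If $z$ loses $l$, its bundle is the same as in $[a,Y\mid\tau]$, which contains $j$ by step 4. If it wins $l$, its bundle is the same as in $[a,0\mid\tau]$, which contains $j$ by step 2 and stability.

6. **$[a,3\delta\mid\beta]$.** In step 5, $z$ undercuts because $3\delta=\eta\tau$. It therefore wins both jobs, and $s$ wins neither. Raising $\tau$ to $\beta$ preserves the bundle of $s$.

Step 6 contradicts (2). ∎

From now on, let $\eta=\eta_n$.

**Corollary 5.2.** *Fix a machine $c$ and a job $l$. Suppose every other job is a padding job or has at most one finite entry outside row $c$. Suppose also that machine $z$ bids at most $\eta Y$ on $l$ and all others bid at least $Y$, for some rational $Y>0$. Then $c$ wins $l$ if and only if $c=z$.*

*Proof.* Consider the non-padding jobs other than $l$. Lower the bids of $c$ to zero on those it wins, and raise them to $\infty$ on those it loses. Its bundle is unchanged. Every job other than $l$ is now a padding job or a loop, so Lemma 5.1 applies. ∎

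### 5.2 Independence of Parallel Jobs

*Proof of Lemma 3.2.* Write $T(a,b)$ for the center's threshold on $j$ when it bids $a$ on $l$ and leaf $k$ bids $b>0$ on $l$. We allow one of $a,b$ to be infinite. Since $j$ goes to $c$ or $k$, either machine's bundle determines its winner.

If $a=0$, Corollary 5.2 gives $l$ to the center, whatever it bids on $j$. By stability for $k$, the threshold $T(0,b)$ has the same value $T^0$ for all $b>0$, including $\infty$.

If $a=\infty$, leaf $k$ wins $l$. By stability for $k$, the threshold $T(\infty,b)$ has the same value $T^\infty$ for all finite $b>0$.

For rational $\delta>0$, Corollary 5.2 shows that the center loses $l$ when $(a,b)=(\delta,\eta\delta)$. Hence $T(\delta,\eta\delta)=T^\infty$ by stability. Compensation gives
$$|T^\infty-T^0|=|T(\delta,\eta\delta)-T(0,\eta\delta)|\le\delta.$$
Since $\delta$ is arbitrary, $T^\infty=T^0$.

Finally, take any $(a,b)$ and any bid on $j$. If the center wins $l$, its bundle is the same as at $a=0$. If it loses $l$, then $b$ is finite and its bundle is the same as at $a=\infty$. In both cases it wins $j$ below $T^0$ and loses it above. ∎

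### 5.3 Exchanging the Center

*Proof of Lemma 3.3.* Let $E(a,b;u,w)$ be the instance in which $c$ and $k$ bid $a$ and $b$ on $j$, and bid $u$ and $w$, respectively, on every other job. Define
$$
f_j(b)=\sup\{a: c\text{ wins }j\text{ in }E(a,b;0,\infty)\},
$$
$$
g_j(a)=\sup\{b: k\text{ wins }j\text{ in }E(a,b;\infty,0)\}.
$$

Suppose $c$ bids zero on all jobs other than $j$, and $k$ has any positive bids on them. By Corollary 5.2, $c$ wins all these jobs. Machine $k$ can therefore raise its bids on them to $\infty$ without changing the winner of $j$. This observation proves part 1, and its symmetric version proves part 2.

For part 3, suppose $f_j(b)<a$. Choose rationals $a_0$ and $b_0$ with
$$f_j(b)<a_0<a,\qquad 0<b_0<b,$$
and a rational $\delta>0$ with $n\delta\le\min\{a-a_0,b-b_0\}$. Then $k$ wins $j$ in each of the following instances:

1. $E(a_0,b;0,\infty)$, by the choice of $a_0$;
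2. $E(a_0,b;0,\delta)$, by the observation;
3. $E(a,b;\delta,\delta)$, since otherwise compensation for $c$ would contradict item 2;
4. $E(a,b_0;\delta,0)$, by compensation for $k$;
5. $E(a,b_0;\infty,0)$, by the symmetric observation.

Thus $g_j(a)\ge b_0$ for every rational $b_0\in(0,b)$, and so $g_j(a)\ge b$. ∎

## 6 Conclusion

For deterministic mechanisms, a finite approximation ratio already makes parallel jobs in a star independent, after consistent tie-breaking. This gives the Nisan–Ronen bound up to a factor $1-\varepsilon$ with $O(m/\varepsilon)$ jobs, and exactly with $8m^2$ jobs. The least number of jobs at which the optimal deterministic ratio equals $m$ therefore lies between $m$ and $8m^2$. We have not determined its order of growth.

Integrality is used in Lemma 5.1, where the winner of a job lowers its bid to zero and keeps its bundle. A machine holding a fraction of a job cannot in general do this, so the argument does not cover mechanisms that are only truthful in expectation.

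## Appendix A: Removing Ties

*Proof of Lemma 2.1.* We first construct a rule on a finite set $D$ of instances. For $p\in D$, form a real matrix $\tilde p$ by replacing $\infty$ with a number $H$ and adding $\zeta\theta_i2^j$ to entry $(i,j)$. The parameters $H$, $\zeta>0$, and $\theta_i\in(0,1]$ are the same for all $p\in D$. Assign to $p$ the allocation that the mechanism chooses on $\tilde p$.

**Approximation.** All entries of $\tilde p$ are positive, so the mechanism's makespan on $\tilde p$ is at most
$$\Gamma\big(\operatorname{OPT}(p)+2^{n+1}\zeta\big).$$
There are finitely many pairs of an instance $p\in D$ and an allocation. Choose $\zeta$ so small that every finite makespan exceeding $\Gamma\operatorname{OPT}(p)$ also exceeds this bound. Then choose $H$ larger than all these bounds. Now (R1) holds on $D$ for every $\theta$.

**Strict monotonicity.** Fix the other machines' reports. By truthfulness, machine $i$ faces a price for each attainable bundle and receives a bundle maximizing price minus cost.

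Draw the $\theta_i$ independently and uniformly from $\{1/R,\ldots,1\}$. For fixed $p$, $i$, and $\theta_{-i}$, the prices do not depend on $\theta_i$. The numbers $2^j$ have distinct subset sums, so two different bundles tie for at most one value of $\theta_i$. The probability of any tie is thus at most $|D|m4^n/R$. For large $R$, we can fix a choice of $\theta$ without ties.

Suppose two instances of $D$ differ only in row $i$ and give that machine bundles $X\ne X'$. Each bundle is the unique maximizer at its row. Adding the two strict incentive inequalities gives
$$\tilde r(X)+\tilde r'(X')<\tilde r(X')+\tilde r'(X).$$
The perturbations cancel. Replacing $H$ by $\infty$ leaves the left side unchanged, by (R1), and cannot decrease the right side. This proves (R2) on $D$.

**Passing to all instances.** The instances are countable. Apply the construction to an increasing sequence of finite sets that exhausts them. Each instance has finitely many allocations, so a diagonal subsequence of the rules is eventually constant on each instance. Every condition in (R1) and (R2) involves at most two instances, and therefore holds for the limiting rule. ∎
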